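\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\tG}{\mathsf{G}}
\newcommand{\tT}{\mathsf{T}}
\newcommand{\tZ}{\mathsf{Z}}
\newcommand{\tr}{\mathrm{trace}}

\title{Recovery of sparse graph signals from few nodes and few shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A graph signal with $K$ active frequencies at unknown positions is observed at $M$ fixed nodes during $L$ successive applications of the graph-shift operator. Efficient recovery is understood at two extremes: Prony's method uses one node and $2K$ shifts, and compressed sensing uses about $K$ nodes and no shifts. We show that, up to logarithmic factors, only the product $ML$ matters. If the nodes alone satisfy a restricted isometry condition of order roughly $K/L$, then a deterministic polynomial-time algorithm recovers every such signal from $L$ shifts. The eigenvalues may be arbitrary complex numbers of small multiplicity, and their spacing has no effect on the number of samples. On a graph with $N$ nodes, simple spectrum and delocalized orthonormal eigenvectors, $(1+K/L)\,\mathrm{polylog}\,N$ random nodes therefore suffice for every $L$, which is optimal up to the logarithms. We also prove that $1$-norm minimization cannot achieve this. Whatever the graph, the nodes and the weights, it fails on some signal with $O(M\log 2M)$ frequencies as long as $ML\le N/2$. Recovery from noisy samples is analyzed as well. For time-domain signals, the results give recovery of any $K$-sparse spectrum from about $K/L$ bursts of $L$ consecutive samples.
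\end{abstract}

\section{Introduction}\label{S:intro}

A network can gather information about a signal by observing more nodes, or by letting the observed nodes exchange values with their neighbors for more rounds. Marques, Segarra, Leus and Ribeiro \cite{MSLR} showed that the second resource can replace the first. Under nondegeneracy conditions, $2K$ successive aggregations at one node determine a signal with $K$ unknown frequencies. They proposed a $1$-norm relaxation to compute that signal, and they introduced \emph{space-shift sampling}, in which several nodes take several aggregations each. This raises the question of the rate at which nodes can be exchanged for shifts. Counting unknowns shows that $M$ nodes with $L$ samples each need $ML\ge 2K$. Is a condition of this order sufficient, and can the signal then be found efficiently?

Earlier results address the ends of this range or other sampling models. For $L=1$ the problem is compressed sensing, which requires $M$ to be at least of order $K$ \cite{CRT,FR}. Emmrich, Juhnke-Kubitzke and Kunis \cite{EJK} give Prony-type algorithms for one node and for several nodes, but each node must still apply at least $K$ shifts. They point out \cite[Remark 3.9]{EJK} that the available rank conditions for the space-shift matrix do not reach the regime $ML\ge K$. Indeed, this matrix is a Khatri--Rao product, and the general bound on the Kruskal rank of such a product is additive \cite{SB}. Multiplicative bounds are known for randomly perturbed factors \cite{BCMV} and for block Krylov matrices with a Gaussian starting block \cite{CEMMR}. These do not apply to the eigenvectors of a given graph, and they do not locate an unknown support. Dynamical sampling \cite{ADK} trades space for time without a sparsity assumption. Huang, Li, Tang and Yao \cite{HLTY} treat sparse graph signals, but they draw new nodes at each step, so their saving is in the number of nodes per step. The limitations of $1$-norm recovery from blocks of measurements are studied in \cite{BBW}.

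This paper answers both questions affirmatively, up to logarithmic factors. Theorem~\ref{T:ident} states that nodes which can recover $r$ frequencies by $1$-norm minimization determine on the order of $rL/\log 2r$ frequencies when they take $L$ samples each. Proposition~\ref{P:l1} shows that $1$-norm minimization cannot exploit this gain. The main result, Theorem~\ref{T:main}, gives a polynomial-time algorithm that does. All three statements are deterministic, and none assumes generic edge weights or separated eigenvalues. For instance, on a graph with simple spectrum and delocalized orthonormal eigenvectors, $\sqrt K\,\mathrm{polylog}\,N$ nodes and $\sqrt K$ shifts suffice. To our knowledge, no efficient method was known to recover all signals in that regime, even on the directed cycle.

The proofs borrow several ideas. Lemma~\ref{L:peak} uses the extremal polynomial of a Christoffel function \cite{Nevai}. The samples are arranged in a Hankel tensor, as in \cite{PDV}. Lemma~\ref{L:iso} groups vectors by their Gaussian projections, as in \cite{KMS}. Lemma~\ref{L:balance} is a one-sided form of the radial isotropic position of Barthe and Forster \cite{Barthe,Forster}. The inner loop of the algorithm is analyzed with a potential of the kind used in operator scaling \cite{GGOW}. The outer loop tolerates a fixed proportion of wrong selections, like the pursuit in \cite{NV}, and is made deterministic by counters in the style of \cite{BE}.

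Section~\ref{S:model} sets up the model. Section~\ref{S:ident} treats identifiability and the $1$-norm relaxation. Section~\ref{S:alg} develops the algorithm, and Section~\ref{S:noise} extends it to noisy samples. Section~\ref{S:nodes} explains how to choose the nodes and gives examples. Section~\ref{S:concl} concludes.

\noindent\textbf{Notation:} Vectors and matrices are set in boldface, and tensors in sans serif. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the operator norm of a matrix. We write $^H$ for the conjugate transpose, $\otimes$ for the Kronecker product and $\preceq$ for the semidefinite order. The restriction of $\m z$ to an index set $\cl J$ is $\m z_{\cl J}$, and $\|\m z\|_0$ counts nonzero entries. A \emph{contraction} is an invertible matrix of norm at most one. Running times count arithmetic operations, comparisons and square roots.

\section{Space-shift sampling of graph signals}\label{S:model}

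Consider a graph with $N$ nodes and a diagonalizable shift operator $\m S=\m V\bLam\m V^{-1}$, where $\bLam=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$. Scaling $\m S$ multiplies the samples by known factors, so we assume $|\lambda_k|\le1$. Let $d$ be the largest multiplicity of an eigenvalue. A signal $\m x=\m V\xh\in\mathbb C^N$ is \emph{$K$-bandlimited} if $\|\xh\|_0\le K$. The support $\cl K$ of $\xh$ is unknown.

Each of the nodes $i_1,\dots,i_M$ records its entry of $\m x,\m S\m x,\dots,\m S^{L-1}\m x$. Let $\m U=[\m u_1,\dots,\m u_N]$ be the $M\times N$ matrix formed by the corresponding rows of $\m V$. We allow each row, and the samples of that node, to be multiplied by a known nonzero weight. The observations are
\begin{equation}\label{E:samples}
\m y^{(l)}=\m U\bLam^l\xh,\qquad l=0,\dots,L-1,
\end{equation}
which we stack as $\m y=\bPhi_L\xh$. The case $M=1$ is aggregation sampling and the case $L=1$ is selection sampling.

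Our hypotheses on the nodes involve only $\m U$. It has the \emph{null space property of order $r$} if $\|\m z_{\cl J}\|_1<\|\m z_{\cl J^c}\|_1$ whenever $\m U\m z=\m 0$, $\m z\neq\m 0$ and $|\cl J|\le r$. This is equivalent to the recovery of all $r$-bandlimited signals from $\m y^{(0)}$ by $1$-norm minimization \cite[Ch.~4]{FR}. It has the \emph{restricted isometry property (RIP) of order $r$} if
\begin{equation}\label{E:rip}
\tfrac34\|\m c\|^2\le\|\m U\m c\|^2\le\tfrac54\|\m c\|^2\qquad\text{whenever }\|\m c\|_0\le r .
\end{equation}

\section{Identifiability of bandlimited graph signals}\label{S:ident}

The samples determine $\m U\varphi(\bLam)\xh$ for every polynomial $\varphi$ of degree less than $L$. In other words, the nodes can observe any filtered version of the signal of that degree. We first show that some such filter makes the spectrum almost $L$ times sparser. We then draw one positive and one negative consequence.

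\subsection{Concentrating the spectrum with a graph filter}

\begin{lemma}\label{L:peak}
Let $r\ge d$ be an integer and $p_r:=\lceil\log_2 4r\rceil$. Suppose that $0<\|\m h\|_0\le rL/(4p_r)$. Then there are a polynomial $\varphi$ of degree less than $L$ and a set $\cl J$ with $|\cl J|\le r$ such that $\m z:=\varphi(\bLam)\m h$ is nonzero and $\|\m z_{\cl J^c}\|_1\le\frac14\|\m z_{\cl J}\|_1$.
\end{lemma}
\begin{IEEEproof}
Put $s:=\|\m h\|_0$ and $n:=\lceil L/p_r\rceil$, so that $p_r(n-1)<L$ and $s/n\le r/4$. If fewer than $n$ distinct eigenvalues occur on the support of $\m h$, let $\varphi$ be a Lagrange polynomial that vanishes at all of them but one. Then $1\le\|\m z\|_0\le d\le r$, and we are done.

Otherwise, the vectors with entries $|h_k|^{1/p_r}q(\lambda_k)$, where $\deg q<n$, form an $n$-dimensional space supported on $s$ coordinates. Its orthogonal projector has trace $n$, and hence a diagonal entry of size at least $n/s$. The corresponding column $\m f$ satisfies $\|\m f\|_\infty^2\ge(n/s)\|\m f\|^2$. Scale it so that $\|\m f\|_\infty=1$, which gives $\|\m f\|^2\le r/4$. Let $q$ be its polynomial, and take $\varphi:=q^{p_r}$ and $\cl J:=\{k:|f_k|>1/2\}$. Then $|\cl J|\le r$ and $|z_k|=|f_k|^{p_r}$. Therefore $\|\m z_{\cl J}\|_1\ge1$, whereas $\|\m z_{\cl J^c}\|_1\le2^{2-p_r}\|\m f\|^2\le1/4$.
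\end{IEEEproof}

\begin{theorem}\label{T:ident}
Suppose that $\m U$ has the null space property of order $r\ge d$. If
\[
K\le\frac{rL}{8\lceil\log_2 4r\rceil},
\]
then distinct $K$-bandlimited signals have distinct samples \eqref{E:samples}.
\end{theorem}
\begin{IEEEproof}
Otherwise there is an $\m h$ with $0<\|\m h\|_0\le2K$ and $\bPhi_L\m h=\m 0$. The vector $\m z$ of Lemma~\ref{L:peak} then satisfies $\m U\m z=\m 0$ and violates the null space property.
\end{IEEEproof}

\subsection{Limits of the $1$-norm relaxation}

The same lemma produces concentrated vectors in the kernel of $\bPhi_L$. As a result, the bandwidth that the relaxation can guarantee is bounded in terms of the number of nodes alone.

\begin{proposition}\label{P:l1}
Let $2ML\le N$. For every shift, every choice of $M$ nodes and all weights $\beta_1,\dots,\beta_N>0$, there is an $\xh$ with $\|\xh\|_0\le72M\lceil\log_2 2M\rceil$ that does not minimize $\sum_k\beta_k|c_k|$ subject to $\bPhi_L\m c=\bPhi_L\xh$.
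\end{proposition}
\begin{IEEEproof}
Rescaling the columns of $\m U$ reduces the claim to $\beta_k=1$. If $d>M$, take $\xh\ne\m0$ in the kernel of $\m U$ and supported on $M+1$ indices with a common eigenvalue. All its samples vanish, so it is not a minimizer.

Now let $d\le M$, $\ell:=\lceil\log_2 2M\rceil$ and $r:=72M\ell$. Then $4r\le2^{7+2\ell}$, so $p_r\le9\ell$ and $2ML\le rL/(4p_r)$. The matrix $\bPhi_{2L-1}$ has fewer than $2ML$ rows, so its kernel contains an $\m h$ with $0<\|\m h\|_0\le2ML$. Take $\m z$ and $\cl J$ from Lemma~\ref{L:peak}. Since $\deg\varphi\le L-1$, we have $\bPhi_L\m z=\m0$. Extend $\m z_{\cl J}$ and $-\m z_{\cl J^c}$ by zeros. These two vectors have the same samples, and the second has the smaller $1$-norm. The first is the required $\xh$.
\end{IEEEproof}

\subsection{Discussion}

The conclusion of Theorem~\ref{T:ident} is algebraic, but its hypothesis cannot be weakened to linear independence of the columns of $\m U$. Consider a star with unit edge weights and distinct real diagonal entries $\alpha_i$ at the leaves. Its eigenvalues are simple, and sampling $M$ leaves gives the Cauchy matrix $U_{ik}=1/(\lambda_k-\alpha_i)$. Any $M$ columns of this matrix are independent. However, $(\lambda^l-\alpha_i^l)/(\lambda-\alpha_i)$ is a polynomial of degree less than $l$, so $\bPhi_L$ has rank at most $M+L-1$. In this example nodes and shifts add rather than multiply.

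The proof of Theorem~\ref{T:ident} does not yield a decoder, because the filter depends on the unknown signal. Proposition~\ref{P:l1} shows that no fixed weighting of the $1$-norm can serve instead. The algorithm of the next section learns suitable filters from the samples.

\section{Recovery in polynomial time}\label{S:alg}

Throughout this section and the next, we fix
\begin{equation}\label{E:param}
p:=\lceil7\ln(15N)\rceil,\quad n:=\lceil L/p\rceil,\quad b:=301p\max\{d,\lceil K/n\rceil\},\quad R:=16b,\quad r:=10R .
\end{equation}
The constants have not been optimized. They ensure that
\begin{equation}\label{E:facts}
p\ge19,\qquad (3/4)^p\le\frac1{200N^2},\qquad d(1+300p)\le b,\qquad 65K+150pK\le bn .
\end{equation}
We may assume $\xh\neq\m0$. Let $x_{\min}:=\min_{k\in\cl K}|\widehat x_k|$, and let $\Delta$ be the minimum of $1$ and all distances between distinct eigenvalues. Fix any
\begin{equation}\label{E:kappa}
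\kappa\ge\max\{2/\Delta,\ 2\|\xh\|_1/x_{\min}\},\qquad\text{and put}\qquad T:=\lfloor pn^2\ln\kappa\rfloor+1 .
\end{equation}

\begin{theorem}\label{T:main}
Suppose that $\m U$ has the RIP of the order $r$ in \eqref{E:param}, which satisfies
\[
r=O\Big(d\log N+\frac KL\log^2N\Big).
\]
Then Algorithm~\ref{A:main} recovers every $K$-bandlimited signal exactly from the samples \eqref{E:samples}. It is deterministic, and its running time is polynomial in $N$, $M$, $L$ and $\log\kappa$.
\end{theorem}

Thus the eigenvalue gaps and the dynamic range of the signal affect only the running time, and only through their logarithms. The value of $\kappa$ need not be known (Remark~\ref{R:kappa}).

The plan is as follows. We rewrite the samples as a tensor in which each frequency contributes one rank-one atom. A change of basis among the filters of degree less than $n$ can make any $65K$ atoms nearly orthogonal. That basis depends on the unknown support. We show that a condition which can be checked from the data is an adequate substitute, and that a simple iteration enforces it.

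\subsection{Arranging the samples in a tensor}\label{Ss:lift}

Let $\tT(\m y)\in\mathbb C^M\otimes(\mathbb C^n)^{\otimes p}$ have entries $n^{-p/2}y_m^{(l_1+\dots+l_p)}$, where $0\le l_j<n$. Only observed samples appear, because $p(n-1)<L$. With $\bpsi_k:=n^{-1/2}[1,\lambda_k,\dots,\lambda_k^{n-1}]^T$, we have $1/n\le\|\bpsi_k\|^2\le1$ and
\[
\tT(\bPhi_L\m h)=\sum_kh_k\,\m u_k\otimes\bpsi_k^{\otimes p}.
\]
For an $n\times n$ matrix $\m B$, write $\m B^{[p]}:=\m I_M\otimes\m B^{\otimes p}$. A contraction $\m B$ defines \emph{directions} and \emph{atoms}
\[
\m a_k:=\frac{\m B\bpsi_k}{\|\m B\bpsi_k\|},\qquad\tG_k:=\m u_k\otimes\m a_k^{\otimes p},
\]
in terms of which $\m B^{[p]}\tT(\bPhi_L\m h)=\sum_kh_k\|\m B\bpsi_k\|^p\,\tG_k$.

Call a family of unit vectors $(\m a_k)_{k\in\cl E}$, with $\cl E\subseteq\{1,\dots,N\}$, \emph{dispersed} if for each $k\in\cl E$ at most $r$ indices $i\in\cl E$, including $k$, satisfy $|\m a_i^H\m a_k|>1/2$. The next lemma extends \eqref{E:rip} to dispersed families, whose size may be much larger than $r$.

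\begin{lemma}\label{L:iso}
If $(\m a_k)_{k\in\cl E}$ is dispersed and $j\in\{p-1,p\}$, then
\[
\tfrac12\sum_{k\in\cl E}\|\m c_k\|^2\le\Big\|\sum_{k\in\cl E}\m c_k\otimes\m u_k\otimes\m a_k^{\otimes j}\Big\|^2\le\tfrac32\sum_{k\in\cl E}\|\m c_k\|^2
\]
for all scalars, or vectors of a common dimension, $\m c_k$.
\end{lemma}
\begin{IEEEproof}
By summing over coordinates, it suffices to treat scalars with $\sum|c_k|^2=1$. Let $\m g$ be a standard complex Gaussian vector, $\xi_k:=\m g^H\m a_k$ and $f_k:=\xi_k^j/\sqrt{j!}$. Wick's formula gives $\mathbb E[\bar f_if_k]=(\m a_i^H\m a_k)^j$. The quantity to be bounded therefore equals $\mathbb E\|\sum c_kf_k\m u_k\|^2$.

Keep the $r$ indices with the largest $|\xi_k|$, or all indices if $|\cl E|\le r$. Put $f'_k:=f_k$ if $k$ is kept and $f'_k:=0$ otherwise. If $k$ is not kept, dispersion provides an $i$ with $\theta:=|\m a_i^H\m a_k|\le1/2$ and $|\xi_i|\ge|\xi_k|$. For a fixed $i$ with $\theta\le1/2$, write $\xi_i=(\m a_k^H\m a_i)\xi_k+\sqrt{1-\theta^2}\,\xi'$, where $\xi'$ is standard and independent of $\xi_k$. The inequality $|\xi_i|\ge|\xi_k|$ forces
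\[
|\xi'|^2\ge\frac{1-\theta}{1+\theta}|\xi_k|^2\ge\frac{|\xi_k|^2}3,
\]
which has conditional probability at most $\exp(-|\xi_k|^2/3)$. Since $|\xi_k|^2$ is exponentially distributed with mean one,
\[
\mathbb E|f_k-f'_k|^2\le\frac N{j!}\int_0^\infty s^je^{-4s/3}\,ds=N(3/4)^{j+1}\le\frac1{200N}.
\]
At most $r$ of the $f'_k$ are nonzero, and $0.995\le\mathbb E|f'_k|^2\le1$. By \eqref{E:rip}, the root mean square of $\|\sum c_kf'_k\m u_k\|$ lies in $[0.86,1.12]$. That of $\|\sum c_k(f_k-f'_k)\m u_k\|$ is at most $\sum|c_k|\sqrt{5/(800N)}<0.08$. The claim follows because $0.78^2>1/2$ and $1.2^2<3/2$.
\end{IEEEproof}

The Vandermonde structure of the vectors $\bpsi_k$ limits how many of them one contraction can make small.

\begin{lemma}\label{L:vol}
Let $\omega_k\ge0$ satisfy $\sum_k\omega_k\le bn$ and $\sum_{k:\lambda_k=\lambda}\omega_k\le b$ for every $\lambda$. Then every contraction $\m B$ satisfies
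\[
\sum_k\omega_k\ln\|\m B\bpsi_k\|^2\ge b\ln|\det\m B|^2-bn^2\ln\kappa .
\]
\end{lemma}
\begin{IEEEproof}
Merge the indices that have equal eigenvalues. The vector $(\omega_k/b)$ then has entries in $[0,1]$ and sum at most $n$. It is thus a convex combination of indicator vectors of sets $\cl I$ of $j\le n$ distinct eigenvalues. Let $\boldsymbol\Psi$ have the columns $\bpsi_k$, $k\in\cl I$. Then
\[
\prod_{k\in\cl I}\|\m B\bpsi_k\|^2\ge\det(\boldsymbol\Psi^H\m B^H\m B\boldsymbol\Psi)\ge|\det\m B|^2\det(\boldsymbol\Psi^H\boldsymbol\Psi)\ge|\det\m B|^2n^{-j}\Delta^{j(j-1)} .
\]
The first step is Hadamard's inequality. The second holds because the $j$ smallest singular values of a contraction have product at least $|\det\m B|$. The third keeps only the leading Vandermonde minor in the Cauchy--Binet formula. Finally, $n^{-j}\Delta^{j(j-1)}\ge(\Delta/2)^{n^2}\ge\kappa^{-n^2}$. Take logarithms and average over $\cl I$.
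\end{IEEEproof}

This bound lets us disperse any moderately small family by a further contraction. The contraction acts only on a subspace that the new directions fill to capacity.

\begin{lemma}\label{L:balance}
Let $\m B$ be a contraction with directions $\m a_k$, and let $|\cl E|\le65K$. There is a matrix $\m0\prec\m A\preceq\m I$ with the following properties. Put $\m a'_k:=\m A\m a_k/\|\m A\m a_k\|$ and $\m H':=\sum_{k\in\cl E}\m a'_k\m a_k'^H$, and let $\m P$ be the orthogonal projector onto the range of $\m I-\m A$. Then\\
i) $\m H'\preceq2R\,\m I$ and $\m H'\m P=2R\,\m P$;\\
ii) $\sum_{k\in\cl E}\ln\|\m A\m a_k\|^2\le2R\ln\det\m A^2$;\\
iii) the family $(\m a'_k)_{k\in\cl E}$ is dispersed.
\end{lemma}
\begin{IEEEproof}
Minimize $\phi(\m Q):=\sum_{k\in\cl E}\ln(\m a_k^H\m Q\m a_k)-2R\ln\det\m Q$ over $\m0\prec\m Q\preceq\m I$. We have $\m a_k^H\m Q\m a_k\ge\|\m Q^{1/2}\m B\bpsi_k\|^2$. Lemma~\ref{L:vol} then shows that $\phi(\m Q)+(2R-b)\ln\det\m Q$ is bounded below. Hence $\phi\to\infty$ as $\det\m Q\to0$, and a minimizer $\m Q$ exists. Put $\m A:=\m Q^{1/2}$. Property ii) is the inequality $\phi(\m Q)\le\phi(\m I)=0$.

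The gradient of $\phi$ at $\m Q$ is $\m D=\m A^{-1}(\m H'-2R\m I)\m A^{-1}$. Subtracting any sufficiently small positive semidefinite matrix from $\m Q$ is feasible, so $\m D\preceq\m0$. Moving toward $\m I$ is also feasible, so $\tr(\m D(\m I-\m Q))\ge0$. Together these give $\m D(\m I-\m Q)=\m0$, that is, $\m D\m P=\m0$. Since $\m A$ commutes with $\m P$, i) follows. By i), $\sum_{i\in\cl E}|\m a_i'^H\m a'_k|^2\le2R$, so at most $8R\le r$ terms exceed $1/4$. This is iii).
\end{IEEEproof}

A first consequence is a quantitative form of identifiability:
\begin{equation}\label{E:stable}
\|\tT(\bPhi_L\m h)\|\ge e^{-T}\|\m h\|\qquad\text{whenever }\|\m h\|_0\le65K .
\end{equation}
To prove it, apply Lemma~\ref{L:balance} to $\m B=\m I$ and the support of $\m h$. Property ii) and Lemma~\ref{L:vol} give $b\ln\det\m A^2-bn^2\ln\kappa\le32b\ln\det\m A^2$. Hence $\det\m A^2\ge\kappa^{-n^2}$ and $\|\m A\bpsi_k\|^2\ge\kappa^{-n^2}/n$. By Lemma~\ref{L:iso} and $2n\le\kappa^{n^2}$,
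\[
\|\tT(\bPhi_L\m h)\|^2\ge\|\m A^{[p]}\tT(\bPhi_L\m h)\|^2\ge\tfrac12\sum_k|h_k|^2\|\m A\bpsi_k\|^{2p}\ge\kappa^{-2pn^2}\|\m h\|^2 .
\]

\subsection{The recovery algorithm}

The algorithm maintains a set $\cl F$ of selected frequencies, not all of which need be active. It also maintains an integer $\sigma$ that bounds the size of the set $\cl D:=\cl K\setminus\cl F$ of missing frequencies.

For a contraction $\m B$, the \emph{residual} $\tZ=\tZ(\cl F,\m B)$ is the component of $\m B^{[p]}\tT(\m y)$ orthogonal to the atoms $\tG_k$, $k\in\cl F$. Thus
\begin{equation}\label{E:res}
\|\tZ(\cl F,\m B)\|=\min_{\mathrm{supp}(\m h)\subseteq\cl F}\|\m B^{[p]}\tT(\m y-\bPhi_L\m h)\| .
\end{equation}
If $|\cl F|\le64K$, then \eqref{E:stable} shows that $\tZ=0$ exactly when $\cl D$ is empty, and in that case the unique minimizer is $\xh$. When $\tZ\ne0$, define the \emph{correlations} $\gamma_k:=\tG_k^H\tZ/\|\tZ\|$. Define also the $n\times n$ \emph{marginal} $\brho$ by requiring, for all $\m X$,
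\[
\tr(\m X\brho)=\tZ^H(\m I_M\otimes\m X\otimes\m I_n^{\otimes(p-1)})\tZ/\|\tZ\|^2 .
\]
The marginal is positive semidefinite with trace one. Since $\tZ$ is symmetric in its last $p$ factors, $\m X$ may be placed in any of them. The \emph{load matrix} is
\begin{equation}\label{E:load}
\m H:=\sum_{k\in\cl F}\m a_k\m a_k^H+t\brho,\qquad t:=150p\sigma .
\end{equation}
Its second term stands in for the missing frequencies. Algorithm~\ref{A:main} shrinks overloaded directions until none remains, and then selects frequencies according to their correlations.

\begin{algorithm}[t]
\caption{Joint recovery and support identification}\label{A:main}
\begin{algorithmic}[1]
\STATE $\cl F\leftarrow\emptyset$, $\sigma\leftarrow K$, and $w_k\leftarrow0$ for all $k$.
\WHILE{$\tZ(\cl F,\m I)\neq0$}
\STATE $\m B\leftarrow\m I$, $j\leftarrow0$.
\WHILE{$j<T$ and $\m H\not\preceq\frac34R\,\m I$}
\STATE Find a unit vector $\m v$ with $\m v^H\m H\m v\ge\frac58R$.
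\STATE $\m B\leftarrow(\m I-\frac1{2p}\m v\m v^H)\m B$, $j\leftarrow j+1$.
\ENDWHILE
\IF{$j=T$}
\STATE $\sigma\leftarrow\lfloor\sigma/2\rfloor$.
\ELSE
\STATE Let $\cl J$ consist of the $64\sigma$ indices outside $\cl F$ with the largest $|\gamma_k|$ (all of them, if there are fewer).
\STATE Raise the counters $w_k$, $k\in\cl J$, at rates $|\gamma_k|^2$ until one of them reaches $1$.
\STATE $\cl F\leftarrow\{k:w_k=1\}$.
\ENDIF
\ENDWHILE
\RETURN the minimizer $\m h$ in \eqref{E:res} for $\m B=\m I$, and the signal $\m V\m h$.
\end{algorithmic}
\end{algorithm}

\subsection{Correlations under a bounded load}

The next lemma is the central step. A bounded load does not imply that the active directions are dispersed, since clustered atoms with very large coefficients may cancel in $\tZ$. The lemma shows that the missing frequencies can be detected nonetheless.

\begin{lemma}\label{L:select}
Suppose that $|\cl F|\le64K$, $1\le|\cl D|\le\sigma\le K$ and $\m H\preceq R\,\m I$. Then\\
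i) $\|\bgam_{\cl D}\|\ge0.29$;\\
ii) $\|\bgam_{\cl J}\|\le1.3$ for every set $\cl J$ with $|\cl J|\le64\sigma$.
\end{lemma}
\begin{IEEEproof}
Normalize $\|\tZ\|=1$. For any orthogonal projector $\m P$ on $\mathbb C^n$, the operator $\m I-(\m I-\m P)^{[p]}$ is dominated by the sum of $p$ copies of $\m P$, one acting on each factor. Since $t\brho\preceq R\,\m I$, this gives
\begin{equation}\label{E:union}
\|\tZ-(\m I-\m P)^{[p]}\tZ\|^2\le p\,\tr(\m P\brho)\le\frac{R\,\mathrm{rank}(\m P)}{150\sigma}.
\end{equation}

\emph{Proof of i).} Write $\tZ=\sum_{k\in\cl E}c_k\tG_k$ with $\cl E:=\cl F\cup\cl D$. Take $\m A$, $\m P$ and $\m a'_k$ from Lemma~\ref{L:balance}, and put
\[
\theta_k:=\|\m P\m a_k\|^2,\qquad c'_k:=c_k\|\m A\m a_k\|^p,\qquad\tG'_k:=\m u_k\otimes\m a_k'^{\otimes p},\qquad\boldsymbol\Pi:=(\m I-\m P)^{[p]} .
\]

We first bound the rank of $\m P$. The matrix $\m A$ contracts the range of $\m P$ and fixes its orthogonal complement, so $\|\m P\m a'_k\|^2\le\theta_k$. Lemma~\ref{L:balance}\,i) and the bound on the load give
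\[
2R\,\mathrm{rank}(\m P)=\sum_{k\in\cl E}\|\m P\m a'_k\|^2\le\sum_{k\in\cl F}\theta_k+|\cl D|\le R\,\mathrm{rank}(\m P)+\sigma .
\]
Hence $R\,\mathrm{rank}(\m P)\le\sigma$. With $\varepsilon:=1/150$, \eqref{E:union} becomes
\begin{equation}\label{E:small}
\|\tZ-\boldsymbol\Pi\tZ\|^2\le p\,\tr(\m P\brho)\le\varepsilon .
\end{equation}

Next we bound the coefficients. Since $\m A^{[p]}\tZ=\sum c'_k\tG'_k$ has norm at most one, Lemma~\ref{L:iso} gives $\sum|c'_k|^2\le2$. Now apply $\m P$ to one factor of $\tZ$ and $\m A$ to the other $p-1$. The result is
\[
\sum_{k\in\cl E}c_k\|\m A\m a_k\|^{p-1}\,\m u_k\otimes\m P\m a_k\otimes\m a_k'^{\otimes(p-1)},
\]
and its squared norm is at most $\tr(\m P\brho)\le\varepsilon/p$. Lemma~\ref{L:iso} with $j=p-1$ and vector coefficients, together with $\|\m A\m a_k\|\le1$, yields
\begin{equation}\label{E:theta}
\sum_{k\in\cl E}|c'_k|^2\theta_k\le2\varepsilon/p .
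\end{equation}

Let $\cl G:=\{k\in\cl E:\theta_k\le1/(2p)\}$ and $\mathsf W:=\sum_{k\in\cl G}c_k\tG_k$. For $k\in\cl G$ we have $\|\m A\m a_k\|^{2p}\ge(1-\theta_k)^p\ge1/2$. Therefore $\|\m c_{\cl G}\|^2\le4$.

The original directions indexed by $\cl G$ are dispersed. Indeed, $\m0\preceq\m I-\m A^2\preceq\m P$ implies, for $i,k\in\cl G$,
\[
|\m a_i^H\m a_k|\le|\m a_i'^H\m a'_k|+\sqrt{\theta_i\theta_k}\le|\m a_i'^H\m a'_k|+0.05,
\]
and for each $k$ at most $2R/0.45^2<r$ indices $i$ have $|\m a_i'^H\m a'_k|>0.45$. Lemma~\ref{L:iso} now gives $\|\mathsf W\|^2\le6$.

By \eqref{E:theta}, $\sum_{k\in\cl E\setminus\cl G}|c'_k|^2\le4\varepsilon$. Using $\boldsymbol\Pi=\boldsymbol\Pi\m A^{[p]}$ and Lemma~\ref{L:iso},
\[
\|\boldsymbol\Pi(\tZ-\mathsf W)\|^2\le\Big\|\sum_{k\in\cl E\setminus\cl G}c'_k\tG'_k\Big\|^2\le6\varepsilon .
\]
Combining this with \eqref{E:small},
\[
|1-\tZ^H\mathsf W|\le\|\boldsymbol\Pi(\tZ-\mathsf W)\|+\|\tZ-\boldsymbol\Pi\tZ\|^2+\|\tZ-\boldsymbol\Pi\tZ\|\,\|\mathsf W\|\le2\sqrt{6\varepsilon}+\varepsilon<0.41 .
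\]
The correlations vanish on $\cl F$, so $0.59\le|\tZ^H\mathsf W|\le\|\m c_{\cl G}\|\,\|\bgam_{\cl D}\|\le2\|\bgam_{\cl D}\|$.

\emph{Proof of ii).} As long as the directions indexed by the remaining part of $\cl J$ are not dispersed, remove a group of $r$ indices whose directions have inner product of modulus greater than $1/2$ with a common unit vector. At most $64\sigma/r$ groups are removed. The final remainder is dispersed. By duality, the upper bound of Lemma~\ref{L:iso} shows that it contributes at most $3/2$ to $\|\bgam_{\cl J}\|^2$.

Consider a group with common vector $\m a$, and put $\boldsymbol\Pi_{\m a}:=(\m I-\m a\m a^H)^{[p]}$. Its atoms satisfy $\|\boldsymbol\Pi_{\m a}\tG_k\|^2\le\frac54(3/4)^p$, so
\[
|\gamma_k|^2\le2|\tG_k^H(\tZ-\boldsymbol\Pi_{\m a}\tZ)|^2+\tfrac52(3/4)^p .
\]
Any family of $r$ directions is dispersed. By Lemma~\ref{L:iso} and \eqref{E:union}, the first terms on the right add up over the group to at most $3R/(150\sigma)$. Altogether,
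\[
\|\bgam_{\cl J}\|^2\le\frac32+\frac{64\sigma}{10R}\cdot\frac R{50\sigma}+\frac52N(3/4)^p<1.65<1.3^2 . \IEEEQEDhereeqn
\]
\end{IEEEproof}

\subsection{Reaching a bounded load}

The inner loop may fail to stop if $\sigma$ overestimates the number of missing frequencies. The following lemma shows that this is the only possible reason.

\begin{lemma}\label{L:scale}
Suppose that $|\cl F|\le64K$ and $\sigma/2<|\cl D|\le\sigma\le K$. Starting from $\m B=\m I$, any sequence of updates $\m B\leftarrow(\m I-\frac1{2p}\m v\m v^H)\m B$, each with a unit vector satisfying $\m v^H\m H\m v\ge R/2$, has length less than $T$.
\end{lemma}
\begin{IEEEproof}
Consider the potential
\[
\Theta(\m B):=\sum_{k\in\cl F}\ln\|\m B\bpsi_k\|^2+\frac tp\ln\|\tZ(\cl F,\m B)\|^2-b\ln|\det\m B|^2 .
\]
Let $\m C:=\m I-\frac1{2p}\m v\m v^H$. We have $\|\m C\m a_k\|^2\le1-|\m v^H\m a_k|^2/(2p)$. To treat the residual, let $\m X$ be the sum of $p$ copies of $\m v\m v^H$, one acting on each factor. Its eigenvalues are integers $j\in[0,p]$. On the eigenspace for $j$, the operator $(\m C^{[p]})^2$ equals $(1-\frac1{2p})^{2j}\le e^{-j/p}\le1-\frac j{2p}$. By \eqref{E:res},
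\[
\|\tZ(\cl F,\m C\m B)\|^2\le\|\m C^{[p]}\tZ(\cl F,\m B)\|^2\le\big(1-\tfrac12\m v^H\brho\m v\big)\|\tZ(\cl F,\m B)\|^2 .
\]
Also $-b\ln|\det\m C|^2\le2b/p$. Therefore
\begin{equation}\label{E:drop}
\Theta(\m C\m B)-\Theta(\m B)\le-\frac{\m v^H\m H\m v}{2p}+\frac{2b}p\le-\frac{2b}p .
\end{equation}

To bound $\Theta(\m B)$ from below, apply Lemma~\ref{L:balance} to $\cl E:=\cl F\cup\cl D$ and put $\m B':=\m A\m B$. For $k\in\cl D$, the coefficient of $\tG_k$ in $\tZ$ is $\widehat x_k\|\m B\bpsi_k\|^p$. By Lemma~\ref{L:iso},
\[
\|\tZ\|^2\ge\|\m A^{[p]}\tZ\|^2\ge\frac{x_{\min}^2}2\sum_{k\in\cl D}\|\m B'\bpsi_k\|^{2p}\ge\frac{x_{\min}^2}2\prod_{k\in\cl D}\|\m B'\bpsi_k\|^{2p/|\cl D|}.
\]
Moreover, $\|\m B\bpsi_k\|\le1$, Lemma~\ref{L:balance}\,ii) and $2R\ge b$ imply
\[
\sum_{k\in\cl F}\ln\|\m B\bpsi_k\|^2-b\ln|\det\m B|^2\ge\sum_{k\in\cl E}\ln\|\m B'\bpsi_k\|^2-b\ln|\det\m B'|^2 .
\]
Give weight $\omega_k=1$ to each $k\in\cl F$, weight $\omega_k=1+t/|\cl D|\le1+300p$ to each $k\in\cl D$, and weight zero to the rest. By \eqref{E:facts}, Lemma~\ref{L:vol} applies to these weights and to $\m B'$. With the last two displays, it gives
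\[
\Theta(\m B)\ge150\sigma\ln(x_{\min}^2/2)-bn^2\ln\kappa .
\]
On the other hand, $\Theta(\m I)\le150\sigma\ln(\frac54\|\xh\|_1^2)$. By \eqref{E:kappa}, the total decrease of $\Theta$ is at most $(300K+bn^2)\ln\kappa\le2bn^2\ln\kappa$. In view of \eqref{E:drop}, there are at most $pn^2\ln\kappa<T$ updates.
\end{IEEEproof}

\subsection{Correctness and running time}

\begin{IEEEproof}[Proof of Theorem~\ref{T:main}]
We show that each pass through the outer loop preserves
\begin{equation}\label{E:inv}
|\cl D|\le\sigma\qquad\text{and}\qquad\sum_{k=1}^Nw_k\le64\sum_{k\in\cl K}w_k .
\end{equation}
Both hold initially. The counters lie in $[0,1]$, so the second inequality gives $|\cl F|\le64K$. A pass takes place only if $\cl D\ne\emptyset$.

If the inner loop makes $T$ updates, Lemma~\ref{L:scale} shows that $|\cl D|\le\lfloor\sigma/2\rfloor$. Halving $\sigma$ then preserves \eqref{E:inv}. Otherwise Lemma~\ref{L:select} applies, and in particular
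\begin{equation}\label{E:weak}
\|\bgam_{\cl D}\|^2\ge1/16,\qquad\|\bgam_{\cl J}\|^2\le2 .
\end{equation}
By the choice of $\cl J$, each $k\in\cl D\setminus\cl J$ has $|\gamma_k|^2\le2/(64\sigma)$. Hence
\[
\|\bgam_{\cl D\cap\cl J}\|^2\ge\tfrac1{16}-\tfrac1{32}\ge\tfrac1{64}\|\bgam_{\cl J}\|^2 .
\]
At least $1/64$ of the increase in the counters thus goes to $\cl K$, which preserves \eqref{E:inv}.

Every pass halves $\sigma$ or enlarges $\cl F$, so there are at most $64K+\log_2K$ passes. At termination $\tZ(\cl F,\m I)=0$ and $|\cl F|\le64K$. By \eqref{E:stable}, the output is $\m h=\xh$.

It remains to implement a pass without storing the tensors, which have $Mn^p$ entries. For an $n\times n$ matrix $\m Q$, put $Q(X,Y):=\sum_{i,j=0}^{n-1}Q_{ij}X^iY^j$. For any two sample vectors $\m y$ and $\m z$,
\[
\tT(\m y)^H(\m I_M\otimes\m Q_1\otimes\dots\otimes\m Q_p)\tT(\m z)=n^{-p}\sum_{l,l'}q_{ll'}\,(\m y^{(l)})^H\m z^{(l')},
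\]
where $q_{ll'}$ is the coefficient of $X^lY^{l'}$ in $\prod_jQ_j(X,Y)$. This product has degree less than $L$ in each variable, so it can be computed in polynomial time. Every atom and every residual has the form $\m B^{[p]}\tT(\m z)$. Taking all $\m Q_j=\m B^H\m B$ gives their inner products, and hence the normal equations for \eqref{E:res} and the correlations. Taking $\m Q_1=\m B^H\m X\m B$ instead, with $\m X$ ranging over the matrix units, gives $\brho$. Finally, symmetric Gaussian elimination on $\frac34R\,\m I-\m H$ either certifies that this matrix is positive semidefinite or produces the vector $\m v$.
\end{IEEEproof}

\begin{remark}\label{R:kappa}
If no valid $\kappa$ is known, run the algorithm with $\kappa=2,4,16,\dots$, squaring each time. Abandon a run if $|\cl F|>64K$, if $\sigma=0$, or if all the rates vanish. By \eqref{E:stable}, any run that finishes returns $\xh$, and the first valid value of $\kappa$ is certain to finish. The total time remains polynomial.
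\end{remark}

\section{Recovery in the presence of noise}\label{S:noise}

The thresholds in Algorithm~\ref{A:main} leave room for small errors. It follows that polynomially many correct digits of the samples suffice.

\begin{proposition}\label{P:noise}
Under the hypotheses of Theorem~\ref{T:main}, suppose that each $\m y^{(l)}$ is observed with an error of norm at most a known number $\eta\le\zeta e^{-2T}x_{\min}$, where $\zeta:=1/(100nN)$. Run Algorithm~\ref{A:main} on the noisy samples, and stop when the residual for $\m B=\m I$ has norm at most $\eta$. Then the same time bound holds, the final set $\cl F$ contains $\cl K$, and the output satisfies $\|\m h-\xh\|\le e^T\eta$.
\end{proposition}
\begin{IEEEproof}
Tildes denote quantities computed from the noisy samples. The map $\tT$ sends the error to a tensor of norm at most $\eta$, so $\|\widetilde\tZ-\tZ\|\le\eta$ for all $\cl F$ and $\m B$. Each $\m B$ in the algorithm is a product of at most $T$ updates. The smallest singular value of $\m B^{[p]}$ is therefore at least $(1-\frac1{2p})^{pT}\ge e^{-T}$.

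Suppose that \eqref{E:inv} holds and $\cl D\ne\emptyset$. Then \eqref{E:stable} gives $\|\tZ\|\ge e^{-2T}x_{\min}$. So the stopping test fails, and $\|\widetilde\tZ-\tZ\|\le\zeta\|\tZ\|$. Consequently $\|\widetilde\brho-\brho\|\le4\zeta$ and $\|\widetilde{\m H}-\m H\|\le4\zeta bn\le R/8$. Every update thus has $\m v^H\m H\m v\ge R/2$, and every exit from the inner loop with $j<T$ has $\m H\preceq R\,\m I$. Lemmas~\ref{L:select} and~\ref{L:scale} therefore apply to the noiseless quantities.

The selection step depends only on ratios of correlations, so we may normalize $\widetilde\bgam$ by $\|\tZ\|$. Then $\|\widetilde\bgam-\bgam\|\le\zeta\sqrt{5N/4}<0.04$, and \eqref{E:weak} holds for $\widetilde\bgam$. Hence \eqref{E:inv} is preserved as before. Once $\cl D$ is empty, the stopping test succeeds. At that point $\tT(\bPhi_L(\m h-\xh))$ is an orthogonal projection of the error tensor, and \eqref{E:stable} gives the stated bound.
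\end{IEEEproof}

\begin{remark}\label{R:noise}
The tolerated noise is exponentially small. On undirected graphs, some exponential sensitivity is unavoidable when $K\gg M$. Suppose that the eigenvalues are real and $M<K\le N$. Some $K$ eigenvalues lie in an interval of length at most $4K/N$. Put $\ell:=\lfloor(K-1)/M\rfloor\ge K/(2M)$. There is a unit vector $\m h$ on these frequencies with $\bPhi_\ell\m h=\m0$. Subtracting from $\lambda^l$ its Taylor polynomial of degree $\ell-1$ on the interval gives, for $l<L$,
\[
\|\m U\bLam^l\m h\|\le\binom l\ell\Big(\frac{4K}N\Big)^\ell\|\m U\|\le\Big(\frac{22ML}N\Big)^\ell\|\m U\| .
\]
No method can distinguish $\m h$ from zero under noise of this size. We do not claim that the exponent in Proposition~\ref{P:noise} is optimal.
\end{remark}

\section{Selection of the sampling nodes}\label{S:nodes}

\subsection{Random nodes}

It remains to find nodes that satisfy \eqref{E:rip}. Let $\m S$ be normal and $\m V$ unitary, and define the coherence
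\[
\mu:=\sum_{i=1}^N\max_k|V_{ik}|^2\in[1,N].
\]
We use the following result \cite[Theorem 12.31]{FR}. Let the rows of an $M\times N$ matrix be independent evaluations of $N$ functions that are orthonormal for the sampling distribution and bounded by $\sqrt\mu$. If $M\ge C_0\mu r\ln^4N$, where $C_0$ is an absolute constant, then the matrix divided by $\sqrt M$ satisfies \eqref{E:rip} with probability at least $1-N^{-\ln^3N}$.

\begin{corollary}\label{C:random}
Let $N\ge2$, and draw $M$ nodes independently with probabilities $\pi_i:=\max_k|V_{ik}|^2/\mu$. There is an absolute constant $C$ such that, if
\begin{equation}\label{E:rate}
M\ge C\mu\Big(d+\frac KL\Big)\ln^6N,
\end{equation}
then with probability at least $1-N^{-\ln^3N}$ Algorithm~\ref{A:main} recovers all $K$-bandlimited signals from $L$ successive samples at each of these nodes.
\end{corollary}
\begin{IEEEproof}
The functions $i\mapsto V_{ik}/\sqrt{\pi_i}$ are orthonormal for $\pi$ and bounded by $\sqrt\mu$. Give node $i$ the weight $1/\sqrt{M\pi_i}$, and combine the quoted result with Theorem~\ref{T:main}.
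\end{IEEEproof}

For $2K\le N$, identifiability requires any $2K$ columns of $\bPhi_L$ to be independent. This forces $ML\ge2K$. By considering columns with a common eigenvalue, it also forces $M\ge\min\{d,2K\}$. Hence \eqref{E:rate} is optimal up to the factor $\mu\ln^6N$ whenever $d\le K$. If $d>K$, selection sampling is already optimal up to such a factor.

The factor $\mu$ cannot be dropped in general. A disjoint union of $\mu$ directed cycles, each of length at least $2K$ and with different positive edge weights, has $d=1$ and coherence $\mu$. Each cycle needs at least $2K/L$ nodes.

\subsection{Examples}

\subsubsection{The time domain}
For the directed cycle, $\m V$ is the Fourier basis and $\mu=d=1$. Each node observes a burst of $L$ consecutive values of $\m x$. By Corollary~\ref{C:random}, $O((1+K/L)\log^6N)$ bursts at random positions allow every signal with a $K$-sparse discrete Fourier transform to be recovered in polynomial time. The active frequencies may be adjacent. By Proposition~\ref{P:l1}, $1$-norm minimization needs on the order of $K/\log K$ bursts for the same guarantee, unless $ML>N/2$.

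\subsubsection{Erd\H{o}s--R\'enyi graphs}
Let $\m S$ be the adjacency matrix of a random graph with a fixed edge probability in $(0,1)$, the model used in the experiments of \cite{MSLR}. With probability tending to one, the spectrum is simple \cite{TV} and all entries of the unit eigenvectors are at most $N^{-1/2}\,\mathrm{polylog}\,N$ in modulus \cite{EKYY}. Hence $(1+K/L)\,\mathrm{polylog}\,N$ nodes suffice. The eigenvalues are roots of an integer polynomial whose coefficients have polynomially many digits, so $\log(1/\Delta)$ is polynomial in $N$.

\section{Conclusions}\label{S:concl}

Under a standard compressed sensing condition on the sampling nodes, $L$ shifts multiply the number of recoverable frequencies by $L$, up to logarithmic factors. This holds for every spectrum of small multiplicity, and the gain is attained by a deterministic polynomial-time algorithm. Weighted $1$-norm minimization cannot attain it. The guarantees are asymptotic: the constants are large and the algorithm has not been tested numerically. The best power of $\log N$ in \eqref{E:rate} remains open, as does the gap between the noise bounds of Proposition~\ref{P:noise} and Remark~\ref{R:noise}.

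\end{document}
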